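# Matching Complete-Data Sparse Regressions under Random Missingness in "Large P, Small N" Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $n\times p$ matrix with entries in $[-1,1]$, each observed independently with a fixed probability $q\in(0,1)$. An oracle that knows the complete matrix imputes each missing entry by the best regression on $k$ of the variables observed in its row. We construct a method that uses only the observed entries and whose mean squared error, averaged over all missing entries, exceeds the oracle's by $O(\gamma^{1/3}\log(1/\gamma))$ as $\gamma=k\log(np)/n\to0$. We assume no distribution for the data and no condition on rank, eigenvalues or regression coefficients. For $p\ge n^3$ and $k\le n$, the condition $\gamma\to0$ is also necessary. If in addition $k\gtrsim\log(1/\gamma)$ and the oracle's observation rate is lowered by a vanishing amount, the minimax excess error is $\gamma^{1/2}$ up to powers of $\log(1/\gamma)$. In contrast, matching the oracle on one prescribed column can require exponentially many rows in $k$. The proof replaces all pattern-wise regressions by one Gaussian model with few parameters. The method is not computationally efficient.

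## 1 Introduction and Motivation

Expression studies record thousands of variables on few samples, and some of the values are usually lost. Such matrices need not be close to low rank, but a variable is often well predicted by a few others. Städler, Stekhoven and Bühlmann (2010) built their algorithm *MissPALasso* on this observation. For every missingness pattern it fits sparse regressions of the missing on the observed variables. They found empirically that this works well, also on non-Gaussian data. Their theory concerns numerical convergence of the unpenalized algorithm. It leaves open the statistical question behind the approach: can one impute as well as these regressions, given only a few incomplete rows?

Related work falls into three groups.

- *A single sparse regression with missing covariates* is studied by Loh and Wainwright (2012), Wang et al. (2019) and Chandrasekher et al. (2020). Risebrow and Berrett (2026) obtain minimax rates. These results assume a linear model and a well-conditioned design, and the rates grow with the norm of the coefficients.
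- *Separate regressions for each pattern* are analyzed by Ayme et al. (2022). Their bounds are informative when patterns recur in the sample. With $p\gg n$ and independent deletions, patterns typically do not recur.
- *High-rank matrix completion* has a theory for columns lying in a union of subspaces (Eriksson et al., 2012; Pimentel-Alarcón and Nowak, 2016). Elhamifar (2016) gives algorithms based on sparse linear relations among the columns.

The general problem has two obstacles. First, the best $k$ predictors change with the pattern, and a given set of them is observed together with probability only $q^k$. The regression needed in one row may be visible in no other row. Second, if the predictors are nearly collinear, the coefficients can be arbitrarily large, and estimated pairwise covariances do not determine them. We show that for a single column these obstacles force $n$ to be exponential in $k$.

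Our main result is that both obstacles disappear when the error is averaged over the columns, as is customary in the evaluation of imputation methods. For every bounded matrix with entries deleted independently at a fixed rate, $n\gg k\log(np)$ rows suffice to match the best $k$-sparse regressions *fitted to the complete matrix*. This is the usual sample size for one sparse regression without missing values. To our knowledge, no oracle inequality of this kind was known without assumptions on the design or the coefficients.

The reason is that the regressions for different variables and patterns constrain each other. We show that they can all be replaced, at a small loss, by the conditional means of one Gaussian model with of order $pk$ parameters. A small fraction of the $np$ entries then suffices to choose among such models.

Section 2 defines the oracle. Section 3 treats a single column and then describes the method. Section 4 states the oracle inequality and the lower bounds. Section 5 develops the theory, Section 6 discusses extensions, and the Appendix completes the proofs.

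## 2 Setup

Let $\mathbf X=(x_{ij})$ be a fixed real $n\times p$ matrix with rows $x_i\in\mathbb R^p$, where $n,p\ge2$. Fix $1\le k<p$ and put
$$N=np,\qquad \gamma=\frac{k\log N}{n},\qquad \Lambda=\log(1/\gamma).$$
A vector is *$k$-sparse* if it has at most $k$ nonzero coordinates. For a symmetric matrix $A$ we write $A(u,v)=u^TAv$ and $A(u)=A(u,u)$. The letters $c,C$ denote positive absolute constants, and $c_q,C_q$ may depend on $q$. Their values may change between occurrences.

**Missingness and Imputation Error.** Each entry is observed independently with probability $q\in(0,1)$. A *method* maps the observed entries to imputations $\hat x_{ij}$ and may be randomized. Its error is
$$\mathrm{MSE}_q=\frac1{(1-q)N}\,\mathbb E\sum_{(i,j)\text{ missing}}(\hat x_{ij}-x_{ij})^2 .$$

**The Pattern-Wise Sparse Oracle.** For a variable $j$ and a set $o\not\ni j$ of observed variables, let
$$\ell(j,o)=\min\Big\{\frac1n\sum_{i=1}^n(x_{ij}-\beta^Tx_i)^2:\ \beta\text{ is $k$-sparse and supported on }o\Big\}.$$
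Define $L_t=\mathbb E\,\ell(j,o)$, where $j$ is uniform and $o$ contains each other variable independently with probability $t$. Then $L_q$ is exactly the error of the oracle that runs best subset regression on the complete matrix, separately for each variable and each pattern. The function $t\mapsto L_t$ is nonincreasing.

## 3 From Pattern-Wise Regressions to One Gaussian Model

### 3.1 The Obstacle for a Single Column

All our lower bounds use the following form of additive secret sharing.

**Hiding a Sign in $h$ Columns.** Given $Z\in\{\pm1\}$ and a large integer $R$, draw $B_1,\dots,B_{h-1}$ independently and uniformly from $\{1,\dots,R\}$. Put $B_h=Z-B_1-\dots-B_{h-1}$, and enter $(B_1,\dots,B_h)/(hR^2)$ into a group of $h$ columns. We use fresh draws for every row and group.

The sign $Z$ is a fixed linear combination of the $h$ entries. For any proper subset of them, the laws under $Z=1$ and $Z=-1$ differ by at most $2/R$ in total variation. For matrices with entries in $[-1,1]$ we may clip imputations to this interval, so losses are bounded. Hence, up to an error that vanishes as $R\to\infty$, a method learns only $Z$ when the group is fully observed, and nothing otherwise. The oracle's error on these columns is at most $R^{-2}$.

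**Proposition 3.1.** *Let $p\ge1+4kq^{-k}$ and $n\le q^{-k}/16$. For every method there is $\mathbf X\in[-1,1]^{n\times p}$ such that, on the missing entries of the first column, the oracle has mean squared error at most $1/20$ and the method has mean squared error at least $1/2$.*

**Proof.** Put $\pi=q^k$ and $m=\lceil3/\pi\rceil\le4/\pi$. Let $y_1,\dots,y_n,s_1,\dots,s_m$ be independent uniform signs. Take $y$ as the first column. In row $i$, hide $s_ay_i$ in the $a$th of $m$ groups of $k$ columns. All other columns are zero.

The oracle makes no error if some group is fully observed, so its error is at most $(1-\pi)^m\le e^{-3}<1/20$.

With probability at least $1-mn\pi^2\ge3/4$, no group is fully observed both in row $i$ and in another row. On this event, flipping a missing $y_i$ together with the signs $s_a$ of the groups fully observed in row $i$ leaves all visible signs unchanged. Thus the error of the method, averaged over the construction, is at least $3/4-o(1)$ as $R\to\infty$. $\Box$

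For fixed $q$, large $k$, $n=k^3$ and the smallest admissible $p$, we have $\gamma=O(1/k)$. So the results below cannot be proved column by column.

### 3.2 Gaussian Models Built from Sparse Contrasts

The method has tuning parameters
$$0<q_0<q,\qquad q_0\le q_1<1,\qquad 0<\varepsilon\le1,\qquad M\ge1 .$$
It uses entries at rate $q_0$ as predictors and competes with the oracle at rate $q_1$. Write $[x]$ for $x$ clipped to $[-M,M]$. If $\varepsilon<1/n$, the method imputes zero. Otherwise put
$$\theta=\sqrt\varepsilon/8,\qquad T=\lceil128\,p\log(e/\varepsilon)/\theta^2\rceil .$$

**Frames.** A *frame* is a $p\times2p$ matrix $U$ of rank $p$ with $(k+1)$-sparse columns. Put
$$U^+=U^T(UU^T)^{-1},\qquad a_j=U^+e_j,\qquad z_i=U^Tx_i ,$$
so that $\langle U^+v,z_i\rangle=v^Tx_i$ for all $v$. Let $\Pi_o$ be the orthogonal projection onto the span of $\{a_l:l\in o\}$. If $a_o$ is the matrix with these columns, then $\Pi_oz_i=a_o(a_o^Ta_o)^{-1}x_{i,o}$. Thus $\Pi_oz_i$ can be computed from $U$ and $x_{i,o}$.

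For a $2p\times2p$ matrix $Q$ with $\varepsilon I\preceq Q\preceq3pI$, let
$$H(Q,\Pi)=\Pi(\Pi Q\Pi+I-\Pi)^{-1}\Pi Q$$
be the $Q$-orthogonal projection onto the range of $\Pi$. The inverse here has norm at most $1/\varepsilon$. Therefore, for orthogonal projections $\Pi,\Pi'$,
$$\|H(Q,\Pi)\|\le3N,\qquad\|H(Q,\Pi)-H(Q,\Pi')\|\le CN^2\|\Pi-\Pi'\|. \tag{1}$$

The pair $(U,Q)$ defines a covariance matrix $\Gamma_{jl}=Q(a_j,a_l)$. The conditional mean of variable $j$ under $\mathcal N(0,\Gamma)$ is
$$\Gamma_{j,o}\Gamma_{o,o}^{-1}x_{i,o}=\langle H(Q,\Pi_o)a_j,\Pi_oz_i\rangle. \tag{2}$$
For $Q=I$ the inverse covariance is $UU^T$, which has at most $2p(k+1)^2$ nonzero entries. We start from this model and correct it one pattern at a time.

**Rounding.** Fix a grid of mesh $N^{-C_0}$, where $C_0$ is a sufficiently large absolute integer. For a vector $u$, obtain $\tilde u$ by clipping each coordinate to $[-2N,2N]$ and rounding down to the grid. Among all orthogonal projections with the same entrywise rounding, fix one representative, denoted $\tilde\Pi$. The frame itself is never rounded.

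**Cases and Codes.** A *case* is a triple $(j,o_0,o_1)$ with $o_0\subset o_1\not\ni j$. In a *random case*, $j$ is uniform, and $o_0,o_1$ contain the other variables whose independent uniform labels in $[0,1]$ are at most $q_0,q_1$, respectively.

Draw $T$ lists, each consisting of $N^2$ independent random cases. A *code* consists of a frame $U$, an integer $0\le T'\le T$ and, for each $t\le T'$,

- a case $(j,o_0,o_1)$ from list $t$,
- a sign $s_t$ and a grid point $\alpha_t\in[-2N,2N]^3$,
- a $(k+1)$-sparse vector $v_t\in\mathbb R^p$.

To decode it, start from $Q_0=I$. For $t=1,\dots,T'$ put
$$g_t=\alpha_{t1}\big(\tilde a_j-H(Q_{t-1},\tilde\Pi_{o_0})\tilde a_j\big)+\alpha_{t2}\widetilde{U^+v_t}+\alpha_{t3}\tilde a_j .$$
If $Q_{t-1}(g_t)>2$, keep $Q_t=Q_{t-1}$. Otherwise obtain $Q_t$ from
$$\Big(Q_{t-1}^{-1}-\frac{s_t\theta}{16}\,g_tg_t^T\Big)^{-1} \tag{3}$$
by clipping its eigenvalues to $[\varepsilon,3p]$. The code predicts entry $(i,j)$ from pattern $o$ by the rounded version of (2),
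$$f_{ij}(o)=\big[\langle H(Q_{T'},\tilde\Pi_o)\tilde a_j,\widetilde{\Pi_oz_i}\rangle\big].$$

### 3.3 The Imputation Method

---
**Algorithm 1**

1. Draw the $T$ lists.
2. Declare each observed entry a *predictor* independently with probability $q_0/q$, and hold out the others. Let $o^{(i)}$ be the set of predictors in row $i$, and let $\mathcal U$ be the set of all cells that are not predictors.
3. Form the set $\mathcal F$ of distinct arrays $(f_{ij}(o^{(i)}))_{(i,j)\in\mathcal U}$ produced by all codes. This set is finite by Proposition 5.4.
4. Put $\lambda=(q-q_0)/(1-q_0)$, and give the held-out cells independent uniform times in $[0,\lambda]$. Let $\bar f(t)$ be the mean of the arrays $f\in\mathcal F$ under weights proportional to
$$\exp\Big(-\frac1{8M^2}\sum_{(i,j)\text{ held out, with time}<t}(f_{ij}-[x_{ij}])^2\Big).$$
5. Impute $\hat x_{ij}=\lambda^{-1}\int_0^\lambda\bar f_{ij}(t)\,dt$.

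---

## 4 Statistical Performance

### 4.1 The Oracle Inequality

Put $\delta=q_1-q_0$ and
$$\omega=\frac{\delta\log(e/\delta)}{q_0(1-q_0)},$$
with $\omega=0$ if $\delta=0$.

**Theorem 4.1.** *For every matrix $\mathbf X$ whose columns have mean square at most one, Algorithm 1 satisfies*
$$\mathrm{MSE}_q\le(1+3\varepsilon)L_{q_1}+C\omega+\frac{CM^2\gamma\log(e/\varepsilon)}{\varepsilon(q-q_0)}+\frac2N\sum_{i,j}x_{ij}^2\,\mathbf 1\{|x_{ij}|>M\}.$$

**Corollary 4.2.** *Fix $q\in(0,1)$, let $\gamma\le c_q$, and put $q_*=q-\Lambda^{-2}$. Each of the following holds for a choice of tuning parameters depending only on $q$ and $\gamma$.*

*(a) For all $\mathbf X\in[-1,1]^{n\times p}$, $\ \mathrm{MSE}_q\le L_q+C_q\gamma^{1/3}\Lambda$.*

*(b) For all $\mathbf X\in[-1,1]^{n\times p}$, $\ \mathrm{MSE}_q\le L_{q_*}+C\gamma^{1/2}\Lambda^{3/2}$.*

*(c) If the rows are i.i.d. $\mathcal N(0,\Sigma^*)$, where $\Sigma^*$ is any possibly singular covariance with diagonal at most one, then the bound in (a) holds in expectation over $\mathbf X$. Here the algorithm is applied to $\mathbf X/2$ and its output is doubled.*

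In (c), $\mathbb EL_q$ is at most the error of the best $k$-sparse regressions computed from the true $\Sigma^*$.

**Remark.** Theorem 4.1 also covers small $q$. For entries in $[-1,1]$, the choice $\varepsilon=M=1$ and $q_0=q_1=q/2$ gives
$$\mathrm{MSE}_q\le4L_{q/2}+C\gamma/q.$$
For example, suppose the columns lie in $s$ subspaces of dimension at most $k$, and assign each column to one of them. In any set of columns, at most $k$ per subspace lie outside the span of the other selected columns of that subspace. Taking expectations gives $L_t\le sk/(tp)$. Hence $\mathrm{MSE}_q\le Ck(sn+p\log N)/(qN)$, whatever the arrangement of the subspaces.

### 4.2 Lower Bounds

**Theorem 4.3.** *Fix $q\in(0,1)$, and let $n\ge C_q$, $p\ge n^3$ and $k\le n$.*

*(a) For every method there is $\mathbf X\in[-1,1]^{n\times p}$ with $\mathrm{MSE}_q\ge L_q+c_q\min(\gamma,1)$.*

*(b) If also $\gamma\le c_q$ and $k\ge C_q\Lambda$, then for every method there is $\mathbf X\in[-1,1]^{n\times p}$ with $\mathrm{MSE}_q\ge L_{q_*}+c_q\gamma^{1/2}/\Lambda$.*

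In this range of dimensions, therefore, the oracle can be matched asymptotically and uniformly if and only if $k\log p/n\to0$. Under the conditions of (b), the minimax excess over $L_{q_*}$ is $\gamma^{1/2}$ up to powers of $\Lambda$. This is the square root of the usual rate for sparse regression with complete data.

## 5 Theory

Throughout this section, the columns of $\mathbf X$ have mean square at most one and $\varepsilon\ge1/n$.

**A Frame that Removes Collinearity.** For each $(j,o)$ fix a minimizer $\beta$ in the definition of $\ell(j,o)$, and put $v(j,o)=e_j-\beta$. Let $\Sigma=\mathbf X^T\mathbf X/n+\eta I$. Since there are finitely many pairs $(j,o)$, we can choose $\eta\in(0,1]$ so small that, for all of them,
$$\Sigma(v(j,o))\le\ell(j,o)+1/n .$$
Note that $\Sigma_{jj}\le2$. The next proposition uses a standard exchange argument from determinant maximization; see, for example, Avron and Boutsidis (2013).

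**Proposition 5.1.** *There is a frame $U$ such that $\operatorname{tr}(U^T\Sigma U)\le2p$ and $\|U^+v\|^2\le\Sigma(v)$ for all $(k+1)$-sparse $v$.*

**Proof.** Maximize $\det(UU^T)$ over all choices of $2p$ columns that are $(k+1)$-sparse and satisfy $\Sigma(u)\le1$. The maximum is attained and positive, and the trace bound is immediate.

Take a $(k+1)$-sparse $v$ with $\Sigma(v)=1$, append it to $U$, and put $D=UU^T+vv^T$. Deleting a column $u$ multiplies $\det D$ by $1-D^{-1}(u)$. The $2p+1$ numbers $D^{-1}(u)$ sum to $p$. By maximality, $D^{-1}(v)$ is the smallest of them, so it is less than $1/2$. Since $D^{-1}(v)=\|U^+v\|^2/(1+\|U^+v\|^2)$, we get $\|U^+v\|^2<1$. $\Box$

**Continuity in the Observation Rate.** Holding out a few entries might destroy the predictors on which the oracle relies. The average conditional variance of a Gaussian model, however, has a modulus of continuity that depends on neither the dimension nor the eigenvalues. The argument is related to analyses of column sampling for kernel matrices (Bach, 2013).

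**Proposition 5.2.** *Let $\Gamma\succ0$ have diagonal at most $8$. Let $V(j,o)$ be the conditional variance of variable $j$ given the variables in $o$ under $\mathcal N(0,\Gamma)$. For a random case, $\mathbb E[V(j,o_0)-V(j,o_1)]\le16\omega$.*

**Proof.** Assume $\delta>0$. Write $\Gamma=G^TG$, where $G$ is square with columns $b_l$. Let $O_0\subset O_1$ be random subsets of all $p$ variables, at rates $q_0,q_1$. For $m=0,1$, let $P_m$ project onto the span of $\{b_l:l\in O_m\}$, and put $W_m=G^T(I-P_m)G$. Then $\mathbb EV(j,o_m)=\mathbb E\operatorname{tr}W_m/(p(1-q_m))$, so
$$\mathbb E[V(j,o_0)-V(j,o_1)]\le\frac{\mathbb E\operatorname{tr}(W_0-W_1)}{p(1-q_0)} . \tag{4}$$

Put $\rho=q_0/16$ and
$$Y_l=\big(\rho\|b_l\|^2-\mathbf 1\{l\in O_0\}\big)\,b_lb_l^T/\|b_l\|^2 .$$
Since $8\rho+\log(1-q_0(1-e^{-1}))\le0$, we have $\log\mathbb Ee^{Y_l}\preceq0$. For independent symmetric random matrices,
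$$\mathbb E\operatorname{tr}\exp\sum_lY_l\le\operatorname{tr}\exp\sum_l\log\mathbb Ee^{Y_l}$$
(Tropp, 2012, Lemma 3.4). Here the right side is at most $p$.

The compression of $\sum_lY_l$ to the range of $I-P_0$ equals that of $\rho GG^T$. Its nonzero eigenvalues are $\rho\mu_i$, where the $\mu_i$ are the nonzero eigenvalues of $W_0$. By interlacing, $\mathbb E\sum_ie^{\rho\mu_i}\le p$.

Now $0\preceq W_0-W_1\preceq W_0$, and $W_0-W_1$ has rank at most $|O_1\setminus O_0|$. Its trace is therefore at most the sum of that many largest eigenvalues of $W_0$. For $u\ge0$, the inequality $x\le u+e^{x-u}$ gives
$$\rho\operatorname{tr}(W_0-W_1)\le u\,|O_1\setminus O_0|+e^{-u}\sum_ie^{\rho\mu_i}.$$
With $u=\log(1/\delta)$, the expectation of the right side is at most $p\delta\log(e/\delta)$. Insert this in (4). $\Box$

**One Model for All Patterns.** The next proposition is the central step. Correcting a model whenever it fails a test, with a divergence as potential, is a known device (Trevisan et al., 2009; Hardt and Rothblum, 2010). Rank-one updates for the log-determinant divergence appear in Kulis et al. (2009). The point here is that a sparse regression which beats the model yields a failed test with only $O(k)$ new parameters.

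**Proposition 5.3.** *With probability at least $1-Te^{-N}$ over the lists, there is a code, depending only on $\mathbf X$ and the lists, such that for a random case*
$$\mathbb E\,\frac1n\sum_i\big(f_{ij}(o_0)-[x_{ij}]\big)^2\le(1+3\varepsilon)L_{q_1}+128\,\omega+CM^2/n .$$

**Proof.** Take $U$ from Proposition 5.1 and put $A=U^T\Sigma U+\varepsilon I$. Then $\varepsilon I\preceq A\preceq3pI$. For all $g$ and all $(k+1)$-sparse $v$,
$$\frac1n\sum_i\langle g,z_i\rangle^2\le A(g),\qquad A(U^+v)\le(1+\varepsilon)\Sigma(v). \tag{5}$$
Given $Q$ and a case, define the residuals of the model and of the oracle by
$$r=a_j-H(Q,\Pi_{o_0})a_j,\qquad w=U^+v(j,o_1).$$
We have $\|a_j\|^2\le2$, $\|w\|^2\le2$ and $\|z_i\|^2\le2N$. Call the case *bad* for $Q$ if, for some $\alpha\in[-n,n]^3$, the vector $g=\alpha_1r+\alpha_2w+\alpha_3a_j$ satisfies
$$Q(g)\le1\quad\text{and}\quad|A(g)-Q(g)|>\theta .$$
Call it *good* otherwise.

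*Step 1: a bad case gives progress.* Suppose a case is bad for $Q=Q_{t-1}$. Use it at step $t$, with $v_t=v(j,o_1)$, $\alpha_t=\tilde\alpha$ and $s_t=\operatorname{sign}(A(g)-Q(g))$.

By (1) and the norm bounds, $\|g_t-g\|\le N^{C-C_0}$. Also $\|g\|\le\sqrt n$ and $\theta\ge1/(8\sqrt n)$. For large $C_0$ it follows that
$$Q(g_t)\le2,\qquad s_t\big(A(g_t)-Q(g_t)\big)\ge\theta/2 .$$

Consider the potential
$$\Phi(Q)=\operatorname{tr}(Q^{-1}A)-\log\det(Q^{-1}A)-2p\ge0 .$$
Put $\xi=\theta/16$. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, the update (3) changes $\Phi$ by
$$-s_t\xi A(g_t)-\log\big(1-s_t\xi Q(g_t)\big)\le-\xi\theta/2+4\xi^2=-\theta^2/64 .$$
Clipping the eigenvalues does not increase $\Phi$. Indeed, an eigenvalue $\mu$ with unit eigenvector $u$ contributes $A(u)/\mu+\log\mu$. This decreases as $\mu$ moves toward $A(u)$, which lies in $[\varepsilon,3p]$.

Since $\Phi(I)\le2p\log(e/\varepsilon)$, no case can be bad after $T$ such steps.

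*Step 2: construction of the code.* At stage $t$, stop if a random case is bad for $Q_{t-1}$ with probability at most $1/N$. Otherwise apply Step 1 to the first bad case in list $t$. That list is independent of $Q_{t-1}$, so it contains no bad case with probability at most $(1-1/N)^{N^2}\le e^{-N}$. Outside an event of probability at most $Te^{-N}$, we thus obtain a code whose final matrix $Q$ has bad cases of total probability at most $1/N$.

For this $Q$ we have $Q(a_j)\le8$ for every $j$. Otherwise, since $A(a_j)\le4$, the vector $a_j/\sqrt{Q(a_j)}$ would make every case with this $j$ bad. Those cases have probability $1/p>1/N$.

*Step 3: good cases.* Let $r_1=a_j-H(Q,\Pi_{o_1})a_j$ and
$$\Delta=Q(r)-Q(r_1)=Q(r-r_1).$$
The vector $d=w-r$ lies in the range of $\Pi_{o_1}$. Hence $Q(r_1,d)=0$, and so $|Q(r,d)|\le\sqrt{\Delta\,Q(d)}$.

Put $a^2=Q(r)+1/n$ and $b^2=Q(d)+1/n$. The four vectors $r/a$, $d/b$ and $(r/a\pm d/b)/2$ have $Q(g)\le1$ and coefficients in $[-n,n]$. In a good case, they give by polarization
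$$|(A-Q)(r)|\le\theta a^2,\qquad|(A-Q)(d)|\le\theta b^2,\qquad|(A-Q)(r,d)|\le2\theta ab .$$
Consequently,
$$\begin{aligned}A(r)-A(w)&=-2A(r,d)-A(d)\\&\le2b(\sqrt\Delta+2\theta a)-(1-\theta)b^2+1/n\\&\le4\Delta+16\theta^2a^2+1/n .\end{aligned}$$
The first of the three bounds also gives $a^2\le2A(r)+2/n$. Since $32\theta^2=\varepsilon/2$, we obtain
$$(1-\varepsilon/2)A(r)\le A(w)+4\Delta+2/n .$$
Using $(1-\varepsilon/2)^{-1}\le1+\varepsilon$ and (5),
$$A(r)\le(1+3\varepsilon)\,\ell(j,o_1)+8\Delta+8/n. \tag{6}$$

*Step 4: averaging.* The unrounded prediction (2) has residual $\langle r,z_i\rangle$. By (5), its mean square over the rows is at most $A(r)$. Clipping both the prediction and the entry does not increase the error. By (1), rounding changes the prediction by at most $1/N$ when $C_0$ is large, and so changes the clipped loss by at most $4M/N$. Bad cases contribute at most $4M^2/N$.

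Finally, Proposition 5.2 applies to $\Gamma_{jl}=Q(a_j,a_l)$ and gives $\mathbb E\Delta\le16\omega$. Averaging (6) completes the proof. $\Box$

**Counting the Models.** Codes contain real numbers of unlimited precision. We count their predictions through sign patterns, as Srebro et al. (2005) did for low-rank matrices. We use Warren's theorem in the following form (Warren, 1968; Alon, 1995): $m\ge D$ polynomials of degree at most $d$ in $D$ real variables take at most $(8edm/D)^D$ sign vectors in $\{-1,0,1\}^m$.

**Proposition 5.4.** *For all lists and all predictor entries, $\log|\mathcal F|\le CTk\log N$.*

**Proof.** Fix the discrete part of a code: $T'$, the list positions, the signs, the $\alpha_t$, and the supports of the $v_t$ and of the columns of $U$. Since $p\le T\le N^C$, there are at most $\exp(CTk\log N)$ choices. There remain $D=(2p+T')(k+1)\le6Tk$ real parameters.

These parameters affect the array only through the roundings of the coordinates of

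- the vectors $a_j$, $U^+v_t$ and $\Pi_{o^{(i)}}z_i$, and
- the matrices $\Pi_o$ for the $T'$ selected patterns and the $n$ row patterns.

In particular, every $Q_t$ is a function of these roundings and the discrete part.

There are at most $N^C$ such coordinates. Each is a rational function of the parameters, of degree at most $N^C$, whose denominator can be taken positive on frames. Each is compared with at most $N^C$ grid points. All roundings are therefore determined by the signs of a fixed list of $N^C$ polynomials of degree at most $N^C$. Warren's theorem leaves at most $N^{CD}$ possibilities. $\Box$

**Choosing among the Models.** Steps 4 and 5 of the algorithm form a progressive mixture (Yang, 2000). We use the following standard bound. For any sequence of outcomes and any finite set $\mathcal F$ of predictors, all with values in $[-M,M]$, exponential weights with rate $1/(8M^2)$ have cumulative squared loss at most that of the best predictor plus $8M^2\log|\mathcal F|$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

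**Proposition 5.5.** *Conditionally on the lists and the predictor entries, for every $f\in\mathcal F$,*
$$\sum_{u\in\mathcal U}\mathbb E\big[(\hat x_u-[x_u])^2\mid u\text{ missing}\big]\le\sum_{u\in\mathcal U}(f_u-[x_u])^2+\frac{8M^2\log|\mathcal F|}{\lambda}.$$

**Proof.** The cells of $\mathcal U$ are held out independently with probability $\lambda$. We may therefore give all of them independent uniform times $t_u\in[0,1]$ and hold out those with $t_u\le\lambda$.

Let $F_u(t)$ be the weighted mean at cell $u$ computed from the cells other than $u$ with time below $t$. This function is independent of $t_u$. Apply the bound for exponential weights to the held-out cells in time order, and take expectations:
$$\int_0^\lambda\sum_u\mathbb E(F_u(t)-[x_u])^2\,dt\le\lambda\sum_u(f_u-[x_u])^2+8M^2\log|\mathcal F| .$$
If $u$ is missing, then $\hat x_u=\lambda^{-1}\int_0^\lambda F_u(t)\,dt$. Jensen's inequality gives the claim. $\Box$

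Theorem 4.1 follows from the last three propositions, as shown in Appendix A.

## 6 Discussion and Extensions

The notion of sparsity proposed by Städler et al. (2010) turns out to be sufficient on its own. For bounded data and independent deletions at a fixed rate, the average accuracy of pattern-wise sparse regressions can be attained once $n\gg k\log(np)$. The Gaussian model serves to store these regressions compactly, and the data need not follow it.

For data with finitely many values, a simpler argument covers nonlinear rules, provided the oracle's rate is lowered to $q_0<q$. Let the entries lie in a finite set $\mathcal A\subset[-1,1]$. Let $\mathcal R$ be a finite family of $[-1,1]$-valued rules, each predicting one variable from a specified set of others, and containing a constant rule for each variable. Define $L_t^{\mathcal R}$ through the best applicable rule.

By Hoeffding's inequality, some multiset of $m=\lceil8\varepsilon^{-2}\log(4|\mathcal R|)\rceil$ rows reproduces the mean loss of every rule within $\varepsilon$. Each of the $|\mathcal A|^{mp}$ possible tables of $m$ rows defines an imputation, by selecting the applicable rule that is best on that table. Aggregating these imputations as in Proposition 5.5 gives
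$$\mathrm{MSE}_q\le L^{\mathcal R}_{q_0}+2\varepsilon+\frac{8m\log|\mathcal A|}{n(q-q_0)} .$$
The use of small synthetic tables comes from Blum et al. (2013).

Three questions remain open.

1. Algorithm 1 averages over exponentially many models. We prove no guarantee for MissPALasso or any other fast algorithm.
2. Against the oracle at exactly the rate $q$, the optimal exponent of $\gamma$ lies between $1/3$ and $1/2$ in the range of Theorem 4.3(b). We do not determine it.
3. The hold-out argument uses independent deletions. It does not cover missingness that depends on the data.

## Appendix A: Proof of Theorem 4.1 and Corollary 4.2

**Proof of Theorem 4.1.** If $\varepsilon<1/n$, the third term of the bound is at least one, and zero imputation suffices. Assume $\varepsilon\ge1/n$.

Since $1-q=(1-q_0)(1-\lambda)$, Propositions 5.4 and 5.5 give
$$\frac{\mathbb E\sum_{u\text{ missing}}(\hat x_u-[x_u])^2}{(1-q)N}\le\frac{\mathbb E\min_{f\in\mathcal F}\sum_{u\in\mathcal U}(f_u-[x_u])^2}{(1-q_0)N}+\frac{CM^2Tk\log N}{(q-q_0)N}.$$
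By the definition of $T$, the last term has the order of the third term in the theorem.

Bound the minimum by the code of Proposition 5.3, which does not depend on the missingness pattern. Each cell $(i,j)$ belongs to $\mathcal U$ with probability $1-q_0$. Given that it does, $o^{(i)}$ contains each other variable independently with probability $q_0$. Hence the first term on the right is at most
$$(1+3\varepsilon)L_{q_1}+128\,\omega+CM^2/n+4M^2Te^{-N}.$$
The last two summands are absorbed by the third term of the theorem.

Finally, $|\hat x|\le M$ implies $(\hat x-x)^2\le(\hat x-[x])^2+2x^2\mathbf 1\{|x|>M\}$. $\Box$

**Proof of Corollary 4.2.** In Theorem 4.1 we have $L_t\le1$.

For (a), take $M=1$, $q_1=q$, $q_0=q-\gamma^{1/3}$ and $\varepsilon=\gamma^{1/3}\Lambda$.

For (b), take $M=1$, $q_0=q_1=q_*$ and $\varepsilon=\gamma^{1/2}\Lambda^{3/2}$.

For (c), use the parameters of (a), but with $M^2=C\Lambda$. The third term of the theorem is then $O(\gamma^{1/3}\Lambda)$, and the expected tail term is $O(\gamma)$. The probability that some column of $\mathbf X/2$ has mean square above one is at most $pe^{-cn}\le e^{-cn/2}$ for small $\gamma$. By the Cauchy–Schwarz inequality, this event contributes at most $CM^2e^{-cn/4}=O(\gamma\Lambda)$. $\Box$

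## Appendix B: Proof of Theorem 4.3

**Parameters.** Let $c_0$ be a small absolute constant, chosen below.

- For (a), put $h=1$, $\sigma^2=\min(c_0\gamma,1)$ and $q'=q$.
- For (b), put $\sigma=1$ and $q'=q_*$, and let $h$ be the least positive integer with $q^{2h}\le c_0\gamma$. Then $h\le C_q\Lambda$ and $q^h\ge q\sqrt{c_0\gamma}$.

Write
$$\pi=q^h,\qquad K=\lceil k/\pi\rceil,\qquad P=\lfloor p/(2K)\rfloor,\qquad m=\lfloor p/(2h)\rfloor .$$
In both cases the hypotheses give $h\le k$, $(q')^h\ge\pi/2$, $\sigma^2\pi^2\le c_0\gamma$ and $K\le C_qn$. For large $n$ it follows that $P\ge\sqrt p\ge k$, $KP\ge p/4$ and $m\ge p/(4h)$.

**Construction.** Fill $KP$ *target* columns with independent uniform signs $y_{ij}$, and divide these columns into $K$ classes of size $P$. For $a=1,\dots,m$, let $S_a$ contain one uniformly chosen column from each class, all independently. Draw conditionally independent signs $Z_{ia}$ with means
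$$\frac\sigma2\sin\Big(K^{-1/2}\sum_{j\in S_a}y_{ij}\Big).$$
Hide $Z_{ia}$ in the $a$th group of $h$ columns as in Section 3.1, and set the remaining columns to zero. All expectations below include the construction. We omit terms that vanish as $R\to\infty$.

**The Oracle.** Fix a target $j$ and a random pattern at rate $q'$. The number of fully observed groups $a$ with $j\in S_a$ is binomial, with mean $m(q')^h/P\ge k/(4h)$. Use the first $s$ of these groups, where $s$ is their number capped at $\lfloor k/h\rfloor$. The Paley–Zygmund inequality gives $\mathbb Es\ge ck/h$.

Condition on the pattern and on $\{a:j\in S_a\}$. For a group in use,
$$\kappa:=\mathbb E\,y_{ij}Z_{ia}=\frac\sigma2\sin(K^{-1/2})\cos^{K-1}(K^{-1/2})\ge\frac{c\sigma}{\sqrt K}.$$

For two different groups in use, $\mathbb EZ_{ia}Z_{ia'}=\operatorname{Var}\phi$, where $\phi(y_i)=\mathbb E[Z_{ia}\mid y_i,\,j\in S_a]$ is an odd function. Flipping $y_{ij}$ changes $\phi$ by at most $K^{-1/2}$. Flipping a target in another class changes it by at most $K^{-1/2}/P$, and the remaining targets have no effect. The Efron–Stein inequality gives
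$$\operatorname{Var}\phi\le\frac1{4K}+\frac1{4P}\le\frac1k .$$
So the sum of the $s$ signs has second moment at most $2s$.

The prediction $(\kappa/2)\sum_aZ_{ia}$ is a $k$-sparse regression, and its expected error is at most $1-s\kappa^2/2$. Thus, for an absolute constant $c_1>0$,
$$\mathbb E\,\ell(j,o)\le1-c_1\sigma^2\pi/h . \tag{7}$$

**An Arbitrary Method.** Consider a missing target entry $y_{ij}$. Let $\mathcal W$ consist of the missingness pattern, all other target entries, and the signs of the fully observed groups in rows other than $i$. We reveal $\mathcal W$ and the signs of the fully observed groups in row $i$. This can only help the method.

The sign $y_{ij}$ is independent of $\mathcal W$. Put $\nu_{aj}=\mathbb P(j\in S_a\mid\mathcal W)$, which depends only on rows other than $i$. Given $\mathcal W$ and $y_{ij}$, the sets $S_a$ are independent, and hence so are the $Z_{ia}$. Their conditional means lie in $[-1/2,1/2]$ and have the form $\mu_a+b_ay_{ij}$, with $|b_a|\le\sigma\nu_{aj}/(2\sqrt K)$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives
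$$I(y_{ij};Z_{ia}\mid\mathcal W)\le\frac{\sigma^2}{3K}\,\mathbb E\nu_{aj}^2 .$$

Information is subadditive over conditionally independent observations. Each group is fully observed in row $i$ with probability $\pi$, independently of $\nu_{aj}$. By Pinsker's inequality, the second moment of the posterior mean of $y_{ij}$ is at most twice the information. The expected error at $(i,j)$ is therefore at least
$$1-\frac{\sigma^2\pi}K\sum_a\mathbb E\nu_{aj}^2 .$$
Averaged over the targets, it is at least
$$1-\frac{2\sigma^2\pi\chi}{h},\qquad\text{where }\chi=\frac1K\sum_j\mathbb E\nu_{1j}^2 . \tag{8}$$

It remains to bound $\chi$. Each visible sign of group 1 carries information at most $\sigma^2$ about $S_1$, so $I(S_1;\mathcal W)\le n\pi\sigma^2$. Within one class, $\sum_j\mathbb E\nu_{1j}^2$ is at most the optimal probability of guessing the element of $S_1$ in that class. These $K$ elements are independent, so their informations with $\mathcal W$ sum to at most $I(S_1;\mathcal W)$. Fano's inequality gives
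$$\chi\le\frac{n\pi\sigma^2/K+\log2}{\log P}\le\frac{c_0\log N+1}{\log P}\le3c_0+\frac1{\log P}.$$

Choose $c_0$ small and $n$ large, so that $2\chi\le c_1/2$. The targets form at least a quarter of the columns, and the oracle's error on the other columns vanishes as $R\to\infty$. By (7) and (8),
$$\mathbb E(\mathrm{MSE}_q-L_{q'})\ge c\,\sigma^2\pi/h .$$
Some realization of $\mathbf X$ attains this bound. The two choices of parameters give (a) and (b). $\Box$
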